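\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ac}{A_{\rm c}}
\newcommand{\Ms}{M_{\rm s}}
\newcommand{\ETL}{E_{\rm TL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PC}{\varPi_{\mathcal{C}}}
\newcommand{\PF}{\varPi_{\mathcal{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title[Two-level methods with residual-stopped coarse solvers]{Worst-case convergence of two-level methods with residual-stopped coarse solvers}
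\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The coarse-level system of a two-level method is often solved by a Krylov method that stops once the Euclidean residual has dropped by a fixed factor $\eta$. Energy-norm theory gives a uniform rate for this test only if $\eta=O(\kappa^{-1/2})$, where $\kappa$ is the condition number of the coarse matrix. We analyze looser tolerances for the stationary two-level iteration on symmetric positive definite systems. Let $\delta$ bound the convergence factor of the exact method. For hierarchical splittings and $\delta,\eta\leq 1/2$, the worst-case asymptotic number of cycles per digit is of order $1+\delta^{2}\eta^{2}\kappa$ with conjugate gradients, and at least of order $\delta\eta\sqrt{\kappa}$ with GMRES. For hierarchical splittings and any fixed $\delta,\eta<1$, GMRES needs only $O(\kappa^{\gamma})$ cycles per digit, where $\gamma=\gamma(\delta)<1$ and $\gamma\to1/2$ as $\delta\to0$. The upper bounds extend to two-grid methods when $\eta$ is below a threshold determined by $\delta$ and the scaling of the smoother. Finally, we give a stopping test that remembers one Rayleigh quotient and needs no estimate of the smallest coarse eigenvalue. With a starting value determined by the smoother and a tolerance $\varepsilon<(1-\delta)/9$, it yields an asymptotic factor of at most $\delta+9\varepsilon$ for every coarse solver.
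\end{abstract}

\maketitle

\section{Introduction}

A two-level method alternates relaxation with a correction from a coarse space. When the coarse problem is too large to be factored, it is handed to an inner iteration, and one has to decide when that iteration stops. This decision makes the method nonlinear, and it affects both the cost of a cycle and the number of cycles.

Consider the linear system
\begin{equation}\label{system}
A\bu=\mathbf{f},
\end{equation}
with $A\in\mathbb{R}^{n\times n}$ symmetric positive definite (SPD). Relaxation acts on the range of $S\in\mathbb{R}^{n\times n_{\rm s}}$ through a smoother $\Ms$. The prolongation is $P\in\mathbb{R}^{n\times n_{\rm c}}$, and $\Ac=P^{T}AP$. We study the iteration obtained by repeating Algorithm~\ref{alg}, the inexact two-level cycle of Xu~\cite{Xu2021}. The splitting is called \textit{hierarchical} if $n_{\rm s}+n_{\rm c}=n$, and the choice $S=I$ gives a \textit{two-grid method}. Throughout, $\delta\in(0,1)$ is an upper bound for the energy-norm convergence factor with exact coarse solves, and $\kappa$ is an upper bound for the spectral condition number of $\Ac$.

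\begin{algorithm}[!htbp]
\caption{\ \textbf{Cycle $t$ of the inexact two-level method}}\label{alg}
\begin{algorithmic}[1]
\State Presmoothing: $\bu'\gets\bu^{[t-1]}+S\Ms^{-1}S^{T}\big(\mathbf{f}-A\bu^{[t-1]}\big)$
\State Restriction: $r_{t}\gets P^{T}(\mathbf{f}-A\bu')$
\State Coarse solve: find $c_{t}\approx\Ac^{-1}r_{t}$, leaving the residual $d_{t}=r_{t}-\Ac c_{t}$
\State Prolongation: $\bu''\gets\bu'+Pc_{t}$
\State Postsmoothing: $\bu^{[t]}\gets\bu''+S\Ms^{-T}S^{T}(\mathbf{f}-A\bu'')$
\end{algorithmic}
\end{algorithm}

The exact method was characterized in~\cite{Falgout2005}, and linear SPD coarse solvers were treated in~\cite{Notay2007,XuZhang}. Xu~\cite[Theorem~3.5]{Xu2021} allows any solver with
\begin{equation}\label{energy-test}
\|d_{t}\|_{\Ac^{-1}}\leq\varepsilon\|r_{t}\|_{\Ac^{-1}}
\end{equation}
and obtains a convergence factor of at most $\delta+\varepsilon$. Hypotheses of this type also underlie the theory of inner--outer iterations~\cite{GolubOverton,GolubYe,NotayVassilevski}. However, \eqref{energy-test} cannot be checked without spectral information on $\Ac$. The usual practice is to run the conjugate gradient (CG) method~\cite{Hestenes1952} or GMRES~\cite{Saad1986} until
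\begin{equation}\label{res-test}
\|d_{t}\|_{2}\leq\eta\|r_{t}\|_{2},
\end{equation}
with a loose tolerance such as $\eta=0.1$.

The test~\eqref{res-test} implies~\eqref{energy-test} with $\varepsilon=\eta\sqrt{\kappa}$, which says nothing once $\eta\sqrt{\kappa}\geq1$. What remains is a bound of $O(\kappa)$ cycles per digit, which follows from~\cite[Theorem~3.7]{Xu2021} and holds even for a single CG step. The closest work on~\eqref{res-test} is by Vacek, Carson, and Soodhalter~\cite{Vacek2024}, whose analysis also passes through the energy norm. In their experiments, CG with $\eta=1/16$ matches the $9$ cycles of the exact method on a Poisson problem, but needs $23$ cycles instead of $9$ when the coefficients jump. They ask how the coarse accuracy affects convergence and how the coarse solver should be stopped.

In this paper, we study what CG and GMRES actually guarantee under~\eqref{res-test}, and we show how to dispense with accuracy estimates. There are three main results.
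\begin{itemize}
\item For hierarchical splittings and $\delta,\eta\leq\frac12$, the worst-case asymptotic number of cycles per digit with CG is of exact order $1+\delta^{2}\eta^{2}\kappa$. With either solver, the worst-case rate is uniform if and only if $\delta\eta\sqrt{\kappa}$ is bounded (Corollary~\ref{cor:sharp}).

\item GMRES is better than CG by a power of $\kappa$, although CG is the method that minimizes the energy error. For hierarchical splittings and fixed $\delta,\eta<1$, it needs $O(\kappa^{\gamma})$ cycles per digit, where $\gamma=\gamma(\delta)<1$ tends to $\frac12$ as $\delta\to0$ (Theorem~\ref{thm:gmres}). For $\eta\leq\frac12$, no exponent below $\frac12$ is possible (Theorem~\ref{thm:lower}).

\item Let $\sigma_{t}$ be the minimum of a starting value $\sigma_{0}$ and the Rayleigh quotients of $c_{1},\ldots,c_{t}$. If $\delta+9\varepsilon<1$, then the test
\begin{equation}\label{new-test}
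\|d_{t}\|_{2}\leq\varepsilon\sqrt{\sigma_{t}}\,\|c_{t}\|_{\Ac}
\end{equation}
gives the rate $\delta+9\varepsilon$, after a delay logarithmic in $\kappa$ (Theorem~\ref{thm:memory}). The coarse solver may be linear, nonlinear, or randomized. An admissible $\sigma_{0}$ is explicit for hierarchical splittings and for standard two-grid methods.
\end{itemize}
The upper bounds in the first two results also hold for two-grid methods if $\eta$ is small in terms of $\delta$ and a scaling constant $\omega$ of the smoother.

The GMRES estimate rests on a bound for the total length of the coarse corrections. Path lengths of gradient descent were studied in~\cite{Gupta2021}. The additional difficulty here is that relaxation moves error between arbitrary parts of the spectrum of $\Ac$. Our starting point is Nemirovskii's device of splitting the spectrum at the first zero of the residual polynomial~\cite{Nemirovskii1986,Hanke1995}. As for~\eqref{new-test}, replacing the smallest eigenvalue by a Ritz value is a known way to estimate the CG error~\cite{MeurantTichy}. It gives no guarantee for a single solve. We prove that a running minimum does give one for the outer iteration.

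Section~\ref{sec:pre} reduces a general two-level method to a hierarchical one. Section~\ref{sec:conv} contains the upper bounds, Section~\ref{sec:ex} the lower bounds, and Section~\ref{sec:con} some closing remarks.

\section{Preliminaries}\label{sec:pre}

This section fixes the setting and derives the basic recurrences. We work in exact arithmetic and use the following conventions.

\begin{itemize}
\item[--] On $\mathbb{R}^{n}$, we write $\ip{v}{w}=v^{T}Aw$ and $|v|=\|v\|_{A}$. Orthogonality, adjoints, and the order of operators on $\mathbb{R}^{n}$ refer to this inner product.
\item[--] For symmetric matrices, $\preceq$ is the usual semidefinite order.
\item[--] $\cC=\Range(P)$, and $\varPi_{\mathcal{V}}$ is the orthogonal projection onto a subspace $\mathcal{V}$.
\item[--] $\varrho=\limsup_{t\to\infty}|\bu-\bu^{[t]}|^{1/t}$ is the asymptotic factor of a run. The asymptotic number of cycles per digit is measured by $1/(1-\varrho)$.
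\item[--] CG and GMRES start from zero, are not restarted, and terminate if the residual vanishes. Since $\Ac$ is SPD, GMRES coincides with MINRES.
\end{itemize}

\subsection{Two-level methods}

We assume that $S$ and $P$ have full column rank, that $\rank(S\ \,P)=n$, and that $\Ms+\Ms^{T}-S^{T}AS$ is SPD. Put
\begin{displaymath}
\widetilde{M}_{\rm s}=\Ms^{T}\big(\Ms+\Ms^{T}-S^{T}AS\big)^{-1}\Ms,\qquad R=S\widetilde{M}_{\rm s}^{-1}S^{T}.
\end{displaymath}
Let $V=I-S\Ms^{-1}S^{T}A$. The exact method has the iteration matrix $\ETL=V^{*}(I-\PC)V$. Postsmoothing followed by presmoothing multiplies the error by $VV^{*}=I-RA$. Hence $0\leq RA\leq I$, and $\|\ETL\|_{A}\leq\delta$ is equivalent to
\begin{equation}\label{two-level}
\ip{e}{RAe}\geq(1-\delta)|e|^{2}\qquad\forall\,e\in\cC^{\perp}.
\end{equation}

Define a symmetric matrix $\Omega\in\mathbb{R}^{n_{\rm c}\times n_{\rm c}}$ and a number $\omega$ by
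\begin{equation}\label{Omega}
d^{T}\Omega d=\min\big\{r^{T}Rr:\ P^{T}r=d\big\},\qquad\omega=\|\Ac\|_{2}\|\Omega\|_{2}.
\end{equation}
Since $0\preceq R\preceq A^{-1}$, we have $0\preceq\Omega\preceq\Ac^{-1}$.

\begin{remark}\label{rem:omega}
For a hierarchical splitting, $(S\ \,P)$ is invertible and $\Omega=0$. For a two-grid method, $\Omega=(P^{T}\widetilde{M}_{\rm s}P)^{-1}$. The damped Jacobi and Gauss--Seidel smoothers satisfy $\widetilde{M}_{\rm s}\succeq\frac14D$, where $D=\diag(A)$. For Jacobi, this follows from $\widetilde{M}_{\rm s}\succeq\frac12\Ms$. For Gauss--Seidel, it follows from $\widetilde{M}_{\rm s}=\Ms^{T}D^{-1}\Ms$ and $v^{T}\Ms v\geq\frac12v^{T}Dv$. If $P$ contains $I_{n_{\rm c}}$ as a submatrix, then $\|\Omega\|_{2}\leq4/\min_{i}A_{ii}$. This bound does not involve the small eigenvalues of $\Ac$.
\end{remark}

The next lemma separates relaxation into a hierarchical part and a coarse part. Its inequality~\eqref{primal} is a form of the two-level identity of~\cite{Falgout2005}.

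\begin{lemma}\label{lem:split}
One can write $RA=B+P\Omega P^{T}A$, where $0\leq B\leq I$ and $\cF=\Range(B)$ is a complement of $\cC$. Let $B^{-1}$ be the inverse of $B$ on $\cF$. For all $g\in\cF$, $v\in\cC$, and $e\in\mathbb{R}^{n}$,
\begin{gather}
(1-\delta)\ip{g}{B^{-1}g}\leq|g+v|^{2},\label{primal}\\
|(I-B)g|\leq\delta|g|,\qquad|\ip{g}{v}|\leq\sqrt{\delta}\,|g|\,|v|,\label{cbs}\\
|e|\leq(1-\delta)^{-1/2}\big(|\PF e|+|\PC e|\big).\label{recover}
\end{gather}
\end{lemma}

\begin{proof}
Let $Q=I-\PC$. By~\eqref{two-level}, $QRAQ$ is invertible on $\cC^{\perp}$. Set
\begin{displaymath}
B=RAQ(QRAQ)^{-1}QRA.
\end{displaymath}
The quadratic form of the Schur complement $RA-B$ at $e$ is the minimum of that of $RA$ over $e+\cC^{\perp}$. By~\eqref{Omega}, $RA-B=P\Omega P^{T}A$, and so $0\leq B\leq I$.

On $\cC^{\perp}$, the operator $B$ agrees with $RA$ and is a bijection onto $\cF$. Write $g=Be$ with $e\in\cC^{\perp}$. Then
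\begin{displaymath}
(1-\delta)|e|^{2}\leq\ip{g}{e}=\ip{g}{B^{-1}g}=\ip{g+v}{e}\leq|g+v|\,|e|,
\end{displaymath}
which gives~\eqref{primal}. In particular, $\cF\cap\cC=\{0\}$, and $\cF$ is a complement by dimension.

Taking $v=0$ gives the first part of~\eqref{cbs}. Taking $v=-\PC g$ and using $B^{-1}\geq I$ gives the second. Finally, if $e=g+v$, then $|g|,|v|\leq(1-\delta)^{-1/2}|e|$ by~\eqref{cbs}, and $|e|^{2}=\ip{\PF e}{g}+\ip{\PC e}{v}$. This proves~\eqref{recover}.
\end{proof}

\subsection{The error recurrence}

Let $e_{t}'$ and $e_{t}$ be the errors immediately before and after the coarse correction of cycle $t$. Thus $r_{t}=P^{T}Ae_{t}'$, $d_{t}=P^{T}Ae_{t}$, and $|\bu-\bu^{[t]}|\leq|e_{t}|$. By Lemma~\ref{lem:split}, for $t\geq2$,
\begin{equation}\label{dyn}
e_{t}'=e_{t-1}-g_{t}-w_{t},\qquad e_{t}=e_{t}'-v_{t},
\end{equation}
where
\begin{displaymath}
g_{t}=Be_{t-1},\qquad w_{t}=P\Omega d_{t-1},\qquad v_{t}=Pc_{t}.
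\end{displaymath}

When analyzing~\eqref{res-test}, we scale $P$ so that $\|\Ac\|_{2}=1$. This changes neither the iterates nor $\omega$. Define $H$ on $\cC$ by $HPy=P\Ac y$. It is self-adjoint, its spectrum lies in $[1/\kappa,1]$, and $\|P^{T}Ae\|_{2}=|H^{1/2}\PC e|$. Hence
\begin{equation}\label{warm}
|\PC e_{t}|\leq\sqrt{\kappa}\,\|d_{t}\|_{2},\qquad|w_{t}|\leq|H^{-1/2}w_{t}|\leq\omega\|d_{t-1}\|_{2}.
\end{equation}
Put $b_{t}=|\PF e_{t}|$. From~\eqref{cbs} and~\eqref{dyn}, we get
\begin{align}
b_{t}&\leq\delta b_{t-1}+\sqrt{\delta}\big(|v_{t}|+\omega\|d_{t-1}\|_{2}\big),\label{rec-b}\\
\|r_{t}\|_{2}&\leq(1+\omega)\|d_{t-1}\|_{2}+\sqrt{\delta}\,b_{t-1}.\label{rec-r}
\end{align}

\begin{remark}
An SPD coarse preconditioner $D_{\rm c}$, with residuals measured in the $D_{\rm c}^{-1}$-norm, amounts to replacing $P$ by $PD_{\rm c}^{-1/2}$. All results below therefore cover preconditioned coarse solvers, with $\kappa$ and $\omega$ computed after this replacement.
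\end{remark}

\section{Convergence analysis}\label{sec:conv}

We first prove an estimate that holds for both Krylov solvers and then improve it for GMRES. The last subsection treats the test~\eqref{new-test}.

\subsection{Convergence with CG or GMRES}

For $s\geq0$ and $\lambda>0$, let $h_{s}(\lambda)=\lambda/(\lambda+s)$. The following lemma contains all that we use about GMRES.

\begin{lemma}\label{lem:poly}
Let $0\neq x\in\cC$, and let $\xi$ be the spectral measure of $H$ at $x$, so that $\int\phi\,d\xi=\ip{x}{\phi(H)x}$. Let $p$ be the residual polynomial after one or more GMRES steps with right-hand side $P^{T}Ax$. Put
\begin{displaymath}
\tau=-p'(0),\qquad m(\lambda)=\min\{1,\tau\lambda\},\qquad v=x-p(H)x.
\end{displaymath}
Then $\tau\geq1$ and, for every $s\geq0$,
\begin{equation}\label{poly1}
\frac12\int mh_{s}\,d\xi\leq\int(1-p^{2})h_{s}\,d\xi\leq2\int mh_{s}\,d\xi,\qquad|v|^{2}\leq4\int m^{2}\,d\xi.
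\end{equation}
If $s\tau\leq1$, then $m\leq2h_{s}$ and
\begin{equation}\label{poly2}
|v-h_{s}(H)v|\leq3s\tau|h_{s}(H)x|,\qquad\int\lambda p^{2}h_{s}\,d\xi\leq\frac{3}{\tau}\int mh_{s}\,d\xi.
\end{equation}
\end{lemma}

\begin{proof}
GMRES minimizes $\int\lambda p^{2}\,d\xi$. Thus $p$ is an orthogonal polynomial for $\lambda^{2}d\xi$, and $p(\lambda)=\prod_{i}(1-\lambda/\theta_{i})$ with $0<\theta_{i}\leq1$. If $\theta$ is the smallest zero, then $\tau=\sum_{i}1/\theta_{i}\geq1/\theta\geq1$. For $0\leq\lambda<\theta$,
\begin{equation}\label{below}
1-m\leq p,\qquad p^{2}\frac{\theta}{\theta-\lambda}\leq p\leq e^{-\tau\lambda}.
\end{equation}
Since $p$ is orthogonal to the polynomial $p/(\theta-\lambda)$, we have
\begin{equation}\label{nem}
\int_{\lambda>\theta}\lambda p^{2}\,d\xi\leq\int_{\lambda>\theta}\frac{\lambda^{2}p^{2}}{\lambda-\theta}\,d\xi=\int_{\lambda<\theta}\frac{\lambda^{2}p^{2}}{\theta-\lambda}\,d\xi\leq\frac1\tau\int m^{2}\,d\xi.
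\end{equation}
The last step uses~\eqref{below} and $y^{2}e^{-y}\leq\min\{1,y\}^{2}$. The function $1/(\lambda+s)$ is decreasing, so the first two steps of~\eqref{nem} also give
\begin{displaymath}
\int p^{2}h_{s}\,d\xi\leq\int_{\lambda<\theta}p^{2}h_{s}\Big(1+\frac{\lambda}{\theta-\lambda}\Big)d\xi\leq\int e^{-\tau\lambda}h_{s}\,d\xi.
\end{displaymath}
Together with $1-e^{-\tau\lambda}\geq m/2$ and $1-p^{2}\leq2m$, this proves the first part of~\eqref{poly1}.

Let $x^{>}$ be the spectral component of $p(H)x$ in $(\theta,1]$. By~\eqref{nem}, $|x^{>}|\leq|m(H)x|$. Moreover, $v=\psi(H)x-x^{>}$ with $0\leq\psi\leq m$. This proves the second part of~\eqref{poly1}.

Now let $s\tau\leq1$. Then $m\leq2h_{1/\tau}\leq2h_{s}$. We have $(1-h_{s})m\leq s\tau h_{s}$ everywhere and $1-h_{s}\leq s\tau$ on $(\theta,1]$, which gives the first part of~\eqref{poly2}. For the second, use $\lambda p^{2}\leq\lambda e^{-\tau\lambda}\leq m/\tau$ below $\theta$ and~\eqref{nem} above $\theta$.
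\end{proof}

The case $s=0$ of~\eqref{poly1} contains the known energy monotonicity of MINRES~\cite{FongSaunders}. It also shows that
\begin{equation}\label{descent}
|v_{t}|^{2}\leq8\big(|e_{t}'|^{2}-|e_{t}|^{2}\big)\leq8\big(|e_{t-1}|^{2}-|e_{t}|^{2}\big).
\end{equation}
For CG, \eqref{descent} follows from Galerkin orthogonality.

\begin{theorem}\label{thm:basic}
Let $\delta\leq\frac12$ and $(1+2\omega)\eta\leq\frac12$. If every $c_{t}$ is a CG or GMRES iterate satisfying~\eqref{res-test}, then
\begin{displaymath}
\varrho\leq1-\frac{c}{1+\delta^{2}\eta^{2}\kappa}
\end{displaymath}
with an absolute constant $c>0$.
\end{theorem}

\begin{proof}
Fix $1<\vartheta\leq1.21$. Apply the norm $(\sum_{t=2}^{T}\vartheta^{t}a_{t}^{2})^{1/2}$ to the sequences $b_{t}$, $\|d_{t}\|_{2}$, $|v_{t}|$, $|e_{t}|$, and call the results $\mathsf{b}$, $\mathsf{d}$, $\mathsf{v}$, $\mathsf{e}$. Below, $O(1)$ means bounded independently of $T$. By~\eqref{res-test}, \eqref{rec-b}, and~\eqref{rec-r},
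\begin{displaymath}
0.45\,\mathsf{b}\leq\sqrt{\delta}\,(\mathsf{v}+1.1\,\omega\mathsf{d})+O(1),\qquad
\mathsf{d}\leq1.1\,\eta\big((1+\omega)\mathsf{d}+\sqrt{\delta}\,\mathsf{b}\big)+O(1).
\end{displaymath}
Substitution gives $\mathsf{d}\leq0.62\,\mathsf{d}+2.45\,\delta\eta\mathsf{v}+O(1)$. Hence $\mathsf{d}\leq7\delta\eta\mathsf{v}+O(1)$ and $\mathsf{b}\leq C\mathsf{v}+O(1)$. It follows from~\eqref{recover} and~\eqref{warm} that
\begin{displaymath}
\mathsf{e}^{2}\leq C_{0}(1+\delta^{2}\eta^{2}\kappa)\mathsf{v}^{2}+O(1),
\end{displaymath}
where $C_{0}\geq1$ is absolute. Summation by parts in~\eqref{descent} gives $\mathsf{v}^{2}\leq8(\vartheta-1)\mathsf{e}^{2}+O(1)$. For $\vartheta-1=1/\big(16C_{0}(1+\delta^{2}\eta^{2}\kappa)\big)$, we obtain $\mathsf{e}=O(1)$, and so $\varrho\leq\vartheta^{-1/2}$.
\end{proof}

\subsection{A better estimate for GMRES}

In this subsection, every $c_{t}$ is a GMRES iterate satisfying~\eqref{res-test} with $\eta<1$. The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and are absolute for $\delta\leq\frac12$.

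Theorem~\ref{thm:basic} uses a bound on $\sum|v_{t}|^{2}$. We now bound $\sum|v_{t}|$. We regard a GMRES solve as lasting for the time $\tau$ of Lemma~\ref{lem:poly}, and show that high-frequency error cannot be removed at an even pace on all time scales.

If $\Omega=0$, set $\zeta=0$ and $z_{t}=0$. Otherwise, set $\zeta=(1+\omega)\eta$ and $z_{t}=(1+\omega)\|d_{t}\|_{2}$. By~\eqref{warm} and~\eqref{rec-r},
\begin{equation}\label{rec-z}
|w_{t}|\leq|H^{-1/2}w_{t}|\leq z_{t-1},\qquad z_{t}\leq\zeta(b_{t-1}+z_{t-1}).
\end{equation}
We assume that $\zeta\leq\zeta_{0}$. The number $\zeta_{0}=\zeta_{0}(\delta)\leq\min\{\delta,(1-\delta)/4\}$ will be decreased twice below.

For $t\geq2$, let $p_{t}$, $\tau_{t}$, $m_{t}$ be the objects of Lemma~\ref{lem:poly} for $x_{t}=\PC e_{t}'$. If $x_{t}=0$, take $p_{t}=1-\lambda$. Let $\xi_{t}$ be the spectral measure at $x_{t}$, \textit{enlarged by an atom of mass $b_{t-1}^{2}+z_{t-1}^{2}$ at $\lambda=\infty$}, where $m_{t}=h_{s}=1$. For $0\leq a\leq s$, define
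\begin{displaymath}
Q_{s}(t)=\int m_{t}h_{s}\,d\xi_{t},\qquad G_{a,s}(t)=\int\min\{m_{t},s\tau_{t}\}\,h_{a}\,d\xi_{t}.
\end{displaymath}
Both are at most $Q_{a}(t)$. Lemma~\ref{lem:poly} gives
\begin{equation}\label{vQ}
|v_{t}|^{2}\leq8Q_{a}(t)\qquad\text{if }a\tau_{t}\leq1.
\end{equation}

We also need an energy that discounts coarse frequencies below $s$. On the external orthogonal sum $\cF\oplus\cC$, put
\begin{displaymath}
N(g,v)=-(\PF v,\PC g),\qquad D_{s}=\diag\big(I,h_{s}(H)\big),\qquad L_{s}=I-D_{s}.
\end{displaymath}
The operator $N$ is self-adjoint, and $\|N\|\leq\sqrt{\delta}$ by~\eqref{cbs}. For $e=g+v$, we have $\hat{e}:=(\PF e,\PC e)=(I-N)(g,v)$. Define
\begin{displaymath}
\Psi_{s}(e)=\ip{\hat{e}}{(D_{s}^{-1}-N)^{-1}\hat{e}}.
\end{displaymath}
In particular, $\Psi_{0}(e)=|e|^{2}$.

\begin{lemma}\label{lem:step}
Let $t\geq2$, $0\leq a\leq s$, and $a\tau_{t}\leq1$. Then
\begin{equation}\label{step1}
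cQ_{s}(t)-Cz_{t-1}^{2}-C\sqrt{\delta}\,G_{a,s}(t)\leq\Psi_{s}(e_{t-1})-\Psi_{s}(e_{t})\leq CQ_{a}(t).
\end{equation}
If $a>0$, then the form $Z=\Psi_{s}-\frac{a}{s}\Psi_{a}$ is nonnegative, and
\begin{equation}\label{step2}
Z(e_{t})+z_{t}^{2}\leq C\Big(\frac{Q_{a}(t)}{s\tau_{t}}+\delta\,G_{a,s}(t)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $N_{s}=N(I-D_{s}N)^{-1}$. It is self-adjoint, $\|N_{s}\|\leq C\sqrt{\delta}$, and $ND_{s}N_{s}=N_{s}D_{s}N=N_{s}-N$. With $\Gamma=(D_{s}^{-1}-N)^{-1}$, multiplication gives
\begin{gather*}
\Gamma=D_{s}+D_{s}N_{s}D_{s},\qquad\Gamma(I-N)=D_{s}-D_{s}N_{s}L_{s},\\
(I-N)\Gamma(I-N)=D_{s}-N+L_{s}N_{s}L_{s}.
\end{gather*}
Let $y$ lie in one of the two summands $\cF$ and $\cC$. Then $\ip{y}{Ny}=0$, and therefore
\begin{equation}\label{increment}
\Psi_{s}(e)-\Psi_{s}(e-y)=\ip{2\hat{e}-y}{D_{s}y}-\ip{2D_{s}\hat{e}+L_{s}y}{N_{s}L_{s}y}.
\end{equation}
We apply this to the three corrections in~\eqref{dyn}. Since $|\PF e_{t}'|\leq b_{t-1}+z_{t-1}$, we have $|D_{s}\hat{e}_{t}'|^{2}\leq2\int h_{s}^{2}\,d\xi_{t}$.

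For $y=g_{t}$, we have $L_{s}y=0$. The decrease of $\Psi_{s}$ equals $b_{t-1}^{2}-|(I-B)\PF e_{t-1}|^{2}$, which lies between $(1-\delta^{2})b_{t-1}^{2}$ and $b_{t-1}^{2}$.

For the correction $w_{t}$, use~\eqref{increment} with $e=e_{t}'$ and $y=-w_{t}$. On $(0,1]$, we have $sh_{s}\leq\lambda\leq m_{t}$ and $1-h_{s}\leq\sqrt{s/\lambda}$. With~\eqref{rec-z}, this gives
\begin{gather*}
|\ip{x_{t}}{h_{s}(H)w_{t}}|\leq|H^{1/2}h_{s}(H)x_{t}|\,z_{t-1}\leq Q_{s}(t)^{1/2}z_{t-1},\\
|L_{s}w_{t}|\leq\min\{1,\sqrt{s}\}\,z_{t-1},\qquad\min\{1,s\}\int h_{s}^{2}\,d\xi_{t}\leq Q_{s}(t).
\end{gather*}
As $z_{t-1}^{2}\leq Q_{s}(t)$, this correction changes $\Psi_{s}$ by at most $CQ_{s}(t)^{1/2}z_{t-1}$.

For $e=e_{t}'$ and $y=v_{t}$, the first term in~\eqref{increment} is $\int_{(0,1]}(1-p_{t}^{2})h_{s}\,d\xi_{t}$, to which~\eqref{poly1} applies. The second term is at most $C\sqrt{\delta}\,G_{a,s}(t)$ in modulus. Indeed, if $s\tau_{t}\leq1$, then~\eqref{poly2} bounds it by $C\sqrt{\delta}\,s\tau_{t}\int h_{s}^{2}\,d\xi_{t}$, and $s\tau_{t}h_{s}\leq\min\{m_{t},s\tau_{t}\}$. If $s\tau_{t}>1$, then $h_{s}\leq m_{t}\leq2h_{a}$ and $G_{a,s}(t)=Q_{a}(t)$, and~\eqref{poly1} bounds it by $C\sqrt{\delta}\int m_{t}^{2}\,d\xi_{t}$.

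Adding the three contributions and using Young's inequality, we get~\eqref{step1}.

The form $s\Psi_{s}$ is represented by $\big(s^{-1}(I-N)+\diag(0,H^{-1})\big)^{-1}$, which is nondecreasing in $s$. Thus $Z\geq0$. Each of the functions $h_{s}-\frac{a}{s}h_{a}$, $h_{s}^{2}$, and $\frac{a}{s}h_{a}^{2}$ is at most $h_{s}h_{a}$. The formula for $\Gamma$, the bound $h_{s}\leq\lambda/s$, and~\eqref{poly2} now yield
\begin{displaymath}
Z(e_{t})\leq C\Big(b_{t}^{2}+\int_{(0,1]}p_{t}^{2}h_{s}h_{a}\,d\xi_{t}\Big)\leq C\Big(b_{t}^{2}+\frac{3Q_{a}(t)}{s\tau_{t}}\Big).
\end{displaymath}
By~\eqref{rec-b}, \eqref{rec-z}, and~\eqref{vQ}, we have $b_{t}^{2}+z_{t}^{2}\leq C\delta Q_{a}(t)$. Finally, $Q_{a}(t)\leq Q_{a}(t)/(s\tau_{t})+G_{a,s}(t)$, whether or not $s\tau_{t}\leq1$. This proves~\eqref{step2}.
\end{proof}

By~\eqref{rec-z}, $z_{t}^{2}\leq2\zeta^{2}Q_{s}(t)$. Suppose that $a\tau_{t}\leq1$ for $t_{1}<t\leq t_{2}$. Summing~\eqref{step1} and taking $\zeta_{0}$ small enough, we obtain
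\begin{equation}\label{summed}
c\sum_{t=t_{1}+1}^{t_{2}}Q_{s}(t)\leq\Psi_{s}(e_{t_{1}})-\Psi_{s}(e_{t_{2}})+Cz_{t_{1}}^{2}+C\sqrt{\delta}\sum_{t=t_{1}+1}^{t_{2}}G_{a,s}(t).
\end{equation}

Given finitely many consecutive cycles $t\geq2$, assign to each a closed time interval of length $\tau_{t}$, and lay these intervals end to end from $0$. For a closed interval $\mathcal{I}$, write $t\subset\mathcal{I}$ if the interval of cycle $t$ is contained in $\mathcal{I}$. If $\mathcal{I}$ has length $1/a$, put
\begin{displaymath}
X(\mathcal{I})=\sum_{t\subset\mathcal{I}}Q_{a}(t).
\end{displaymath}
The Cauchy--Schwarz inequality gives~\eqref{subdiv} below with $\beta=\sqrt{\Lambda}$. The point of the next lemma is that a smaller constant is valid.

\begin{lemma}\label{lem:cells}
There are an integer $\Lambda$ and a number $\beta\in[2,\sqrt{\Lambda})$, depending only on $\delta$, such that the $\Lambda$ equal parts $\mathcal{J}$ of any interval $\mathcal{I}$ satisfy
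\begin{equation}\label{subdiv}
\sum_{\mathcal{J}}X(\mathcal{J})^{1/2}\leq\beta X(\mathcal{I})^{1/2}.
\end{equation}
For small $\delta$, one can take $\Lambda=\lfloor\delta^{-1/2}\rfloor$ and $\beta=C\log\Lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal{I}$ have length $1/a$, and write $X=X(\mathcal{I})$. We may assume that $\mathcal{I}$ contains a cycle. Let the first such cycle start at time $T_{0}$, and let $t_{2}$ be the last one. For $s\geq a$ and $0<T\leq1/a$, we claim that
\begin{equation}\label{smoothing}
\sum_{\substack{t\subset\mathcal{I}\text{ starting}\\ \text{at or after }T_{0}+T}}Q_{s}(t)\leq C\Big(\frac{X}{sT}+\sqrt{\delta}\,Y\Big),\qquad Y:=\sum_{t\subset\mathcal{I}}G_{a,s}(t).
\end{equation}
If the sum is not empty, then the earlier cycles in $\mathcal{I}$ have total duration at least $T$. One of them, say $t_{1}$, has $Q_{a}(t_{1})/\tau_{t_{1}}\leq X/T$. Since $Z(e_{t_{2}})\geq0$, the upper bound in~\eqref{step1} with $s=a$ gives
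\begin{displaymath}
\Psi_{s}(e_{t_{1}})-\Psi_{s}(e_{t_{2}})\leq Z(e_{t_{1}})+\frac{a}{s}\big(\Psi_{a}(e_{t_{1}})-\Psi_{a}(e_{t_{2}})\big)\leq Z(e_{t_{1}})+\frac{CX}{sT}.
\end{displaymath}
The claim follows from~\eqref{step2} and~\eqref{summed}.

Number the parts of $\mathcal{I}$ as $\mathcal{J}_{0},\mathcal{J}_{1},\ldots$, beginning with the last one that contains $T_{0}$. The earlier parts contain no cycle. Put $X_{j}=X(\mathcal{J}_{j})$ and $X'=\sum_{j}X_{j}$, so that $X'\leq X$. For $j>i$, the cycles in $\mathcal{J}_{j}$ start at or after $T_{0}+i/(\Lambda a)$.

\textit{Small $\delta$.} Take $\Lambda=\lfloor\delta^{-1/2}\rfloor$, $s=\Lambda a$, and $T=i/s$ with $1\leq i\leq\Lambda$. As $Y\leq X$, \eqref{smoothing} gives $\sum_{j>i}X_{j}\leq CX/i$. Hence $\sum_{i<j\leq2i}X_{j}^{1/2}\leq CX^{1/2}$. Summing over $i=1,2,4,\ldots$ and adding the terms $j=0,1$, we obtain $\beta=C\log\Lambda$.

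\textit{Arbitrary $\delta$.} Take $\Lambda=k^{2}$ and $s=ka$, with $k$ even. If cycle $t$ is contained in one of the parts, then $\Lambda a\tau_{t}\leq1$. For $\lambda\leq\Lambda a$, we have $h_{a}\leq4(h_{a}-h_{\Lambda a})$, and for $\lambda>\Lambda a$, we have $s\tau_{t}\leq m_{t}/k$. Therefore
\begin{displaymath}
G_{a,s}(t)\leq4\big(Q_{a}(t)-Q_{\Lambda a}(t)\big)+Q_{a}(t)/k.
\end{displaymath}
For the other cycles in $\mathcal{I}$, use $G_{a,s}(t)\leq Q_{a}(t)$. Altogether, $Y\leq4(X-X')+X/k$. Applying~\eqref{smoothing} with $T=1/(4a)$ and using $Q_{\Lambda a}\leq Q_{s}$, we get
\begin{displaymath}
\sum_{j>k^{2}/4}X_{j}\leq C_{1}\big(X/k+X-X'\big),
\end{displaymath}
where $C_{1}\geq1$ does not depend on $k$. Put $\alpha=1/(32C_{1})$ and fix an even $k\geq1/\alpha$.

If $X'\leq(1-\alpha)X$, then $\sum_{j}X_{j}^{1/2}\leq k\sqrt{1-\alpha}\,X^{1/2}$. Otherwise, the last displayed sum is at most $X/16$, and
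\begin{displaymath}
\sum_{j}X_{j}^{1/2}\leq\Big(\sqrt{k^{2}/4+1}+k/4\Big)X^{1/2}\leq0.8\,kX^{1/2}.
\end{displaymath}
In both cases, \eqref{subdiv} holds with $\beta=k\sqrt{1-\alpha}$.
\end{proof}

\begin{theorem}\label{thm:gmres}
For every $\delta\in(0,1)$, there are $\gamma\in(\frac12,1)$ and $\zeta_{0},c_{*}>0$, depending only on $\delta$, with the following property. Let $\eta<1$, and assume that the splitting is hierarchical or that $(1+\omega)\eta\leq\zeta_{0}$. If every $c_{t}$ is a GMRES iterate satisfying~\eqref{res-test}, then
\begin{displaymath}
\big\|\bu-\bu^{[t]}\big\|_{A}\leq2\exp\Big(-\frac{c_{*}(1-\eta)\,t}{\kappa^{\gamma}}\Big)\big\|\bu-\bu^{[0]}\big\|_{A}\qquad\forall\,t\geq0.
\end{displaymath}
Moreover,
\begin{displaymath}
\gamma=\frac12+O\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)\qquad\text{as }\delta\to0.
\end{displaymath}
\end{theorem}

\begin{proof}
Set $\gamma=\frac12+\log\beta/\log\Lambda$, with $\beta$ and $\Lambda$ from Lemma~\ref{lem:cells}. Fix $t_{1}\geq2$ with $E=|e_{t_{1}-1}|^{2}>0$. Suppose that $|e_{t_{1}+\ell}|^{2}\geq(1-\mu)E$, where $\mu=\mu(\delta)\leq\frac12$ is chosen below. The energy error never increases, so it suffices to prove that
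\begin{equation}\label{count}
\ell\leq C\Lambda\kappa^{\gamma}/(1-\eta).
\end{equation}
All sums over $t$ below run over $t_{1}<t\leq t_{1}+\ell$.

We first bound the total duration. We have $z_{t_{1}}\leq\zeta\|r_{t_{1}}\|_{2}\leq\zeta\sqrt{E}$. Thus~\eqref{summed} with $a=s=0$ gives
\begin{displaymath}
\sum Q_{0}(t)\leq C(\mu+\zeta^{2})E.
\end{displaymath}
By~\eqref{recover} and $|\PC e_{t-1}|\leq|x_{t}|+b_{t-1}+z_{t-1}$, the total mass of $\xi_{t}$ is at least $cE$. Hence $Q_{0}(t)\geq cE\min\{1,\tau_{t}/\kappa\}$. For sufficiently small $\mu$ and $\zeta_{0}$, we conclude that $\sum\min\{1,\tau_{t}/\kappa\}<1$. All $\ell$ cycles therefore fit into $\mathcal{I}_{0}=[0,\kappa]$, and $X(\mathcal{I}_{0})\leq CE$.

Next we bound the path length. Divide $\mathcal{I}_{0}$ repeatedly into $\Lambda$ equal parts. Since $\tau_{t}\geq1$, each cycle has a last generation $j\leq\log\kappa/\log\Lambda$ in which it is contained in an interval $\mathcal{I}$. It then covers one of the division points of $\mathcal{I}$ in its interior. Thus fewer than $\Lambda$ cycles are assigned to $\mathcal{I}$, and each has $|v_{t}|^{2}\leq8X(\mathcal{I})$ by~\eqref{vQ}. Lemma~\ref{lem:cells} gives
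\begin{equation}\label{path}
\sum|v_{t}|\leq\sqrt{8}\,\Lambda\sum_{0\leq j\leq\log\kappa/\log\Lambda}\beta^{j}X(\mathcal{I}_{0})^{1/2}\leq C\Lambda\kappa^{\gamma-1/2}\sqrt{E}.
\end{equation}

Finally, \eqref{res-test}, \eqref{rec-b}, and~\eqref{rec-r} imply
\begin{displaymath}
b_{t}\leq\delta b_{t-1}+|v_{t}|+z_{t-1},\qquad\|d_{t}\|_{2}\leq\eta\big(\|d_{t-1}\|_{2}+b_{t-1}+z_{t-1}\big).
\end{displaymath}
Sum these inequalities and the one for $z_{t}$ in~\eqref{rec-z}. As $\zeta\leq(1-\delta)/4$, we get
\begin{displaymath}
\sum\big(b_{t}+\|d_{t}\|_{2}\big)\leq\frac{C}{1-\eta}\Big(\sqrt{E}+\sum|v_{t}|\Big).
\end{displaymath}
By~\eqref{recover} and~\eqref{warm}, each term on the left is at least $c\sqrt{E/\kappa}$. Combined with~\eqref{path}, this proves~\eqref{count}.
\end{proof}

\subsection{General coarse solvers without accuracy estimates}

We now allow an arbitrary coarse solver. Choose $\sigma_{0}$ with
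\begin{equation}\label{sigma0}
0<\sigma_{0}\leq\|\Ac\|_{2},\qquad\sigma_{0}\|\Omega\|_{2}\leq1.
\end{equation}
For a hierarchical splitting, any diagonal entry of $\Ac$ will do. For the two-grid methods of Remark~\ref{rem:omega}, take the minimum of such an entry and $\frac14\min_{i}A_{ii}$. Define
\begin{displaymath}
\sigma_{t}=\min\big\{\sigma_{t-1},\ \|c_{t}\|_{\Ac}^{2}/\|c_{t}\|_{2}^{2}\big\},
\end{displaymath}
with $\sigma_{t}=\sigma_{t-1}$ if $c_{t}=0$. Then $\sigma_{t}\geq\sigma_{*}:=\min\{\sigma_{0},\lambda_{\min}(\Ac)\}$. Hence, for $r_{t}\neq0$, every convergent inner iteration eventually passes~\eqref{new-test}.

We prove convergence under a weaker condition. On $\mathbb{R}^{n_{\rm c}}$, introduce the pair of dual norms
\begin{displaymath}
\|y\|_{(\sigma)}=\max\big\{\|y\|_{\Ac},\sqrt{\sigma}\|y\|_{2}\big\},\qquad\|d\|_{(\sigma)}^{*}=\max_{\|y\|_{(\sigma)}\leq1}d^{T}y,
\end{displaymath}
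and require only that
\begin{equation}\label{weak-test}
\|d_{t}\|_{(\sigma_{t})}^{*}\leq\varepsilon\|c_{t}\|_{\Ac}.
\end{equation}
This follows from~\eqref{new-test}. It also follows from~\eqref{energy-test} with tolerance $\varepsilon/(1+\varepsilon)$.

\begin{lemma}\label{lem:pairing}
For $t\geq2$, put
\begin{displaymath}
y_{t}=c_{t}+\Omega d_{t-1},\qquad\phi_{t}=\big(\ip{g_{t}}{(B^{-1}-I)g_{t}}+|Py_{t}|^{2}\big)^{1/2}.
\end{displaymath}
For arbitrary coarse outputs, $b_{t}\leq(1-\delta)^{-1/2}\phi_{t}$, and
\begin{equation}\label{pairing}
\phi_{t}^{2}\leq\delta\phi_{t}\phi_{t-1}+(2y_{t}-\delta y_{t-1})^{T}(d_{t-1}-d_{t})\qquad\forall\,t\geq3.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta=d_{t-1}-d_{t}$. From~\eqref{dyn}, we have
\begin{displaymath}
B^{-1}g_{t+1}=\PF e_{t}=(B^{-1}-I)g_{t}-\PF Py_{t},\qquad P^{T}A(g_{t}+Py_{t})=\Delta.
\end{displaymath}
The first identity and $0\leq B^{-1}-I\leq\frac{\delta}{1-\delta}I$ give the bound on $b_{t}$. The second identity and~\eqref{primal} give
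\begin{displaymath}
\phi_{t}^{2}=\ip{g_{t}}{B^{-1}g_{t}}-|g_{t}+Py_{t}|^{2}+2y_{t}^{T}\Delta\leq\delta\ip{g_{t}}{B^{-1}g_{t}}+2y_{t}^{T}\Delta.
\end{displaymath}
Using the first identity at $t-1$ and the second at $t$, we also get
\begin{align*}
\ip{g_{t}}{B^{-1}g_{t}}&=\ip{g_{t}}{(B^{-1}-I)g_{t-1}}+\ip{Py_{t}}{Py_{t-1}}-y_{t-1}^{T}\Delta\\
&\leq\phi_{t}\phi_{t-1}-y_{t-1}^{T}\Delta.
\end{align*}
The last two displays prove~\eqref{pairing}.
\end{proof}

In~\eqref{pairing}, the leftover residuals are tested only against corrections that the method has actually made. This is why a running Rayleigh quotient can replace $\lambda_{\min}(\Ac)$.

\begin{theorem}\label{thm:memory}
Let $\varepsilon>0$ and $q=\delta+9\varepsilon<1$, and let $\sigma_{0}$ satisfy~\eqref{sigma0}. If every $c_{t}$ satisfies~\eqref{new-test}, or more generally~\eqref{weak-test}, then the energy error never increases, and
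\begin{displaymath}
\big\|\bu-\bu^{[t]}\big\|_{A}\leq\frac{3\sqrt{\kappa}}{1-\delta}\,q^{t-2}\big\|\bu-\bu^{[0]}\big\|_{A}\qquad\forall\,t\geq2.
\end{displaymath}
\end{theorem}

\begin{proof}
By construction, $\|c_{t}\|_{(\sigma_{t})}=|v_{t}|$, and so $|c_{t}^{T}d_{t}|\leq\varepsilon|v_{t}|^{2}$. Hence
\begin{displaymath}
|e_{t}'|^{2}-|e_{t}|^{2}=|v_{t}|^{2}+2c_{t}^{T}d_{t}\geq0,\qquad(1-\varepsilon)|v_{t}|^{2}\leq c_{t}^{T}r_{t}\leq|v_{t}|\,|e_{t}'|.
\end{displaymath}
This proves monotonicity. With $\epsilon_{0}=|\bu-\bu^{[0]}|$, it also gives $|v_{t}|\leq\frac98\epsilon_{0}$.

For $\sigma\leq\sigma_{0}$, the bounds $\Omega\preceq\Ac^{-1}$ and $\Omega\preceq\sigma^{-1}I$ imply $\|\Omega d\|_{(\sigma)}^{2}\leq d^{T}\Omega d$. Thus $\|\Omega d\|_{(\sigma)}\leq\|d\|_{(\sigma)}^{*}$, and $\|\Omega d_{t-1}\|_{(\sigma_{t-1})}\leq\varepsilon|v_{t-1}|$. Both $\|y\|_{(\sigma)}$ and $\sqrt{\sigma}\|d\|_{(\sigma)}^{*}$ are nondecreasing in $\sigma$.

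Put $\Phi_{t}=\sqrt{\sigma_{t}}\,\phi_{t}$ and $a_{t}=\sqrt{\sigma_{t}}\,|v_{t}|$. The preceding facts give $a_{t}\leq\Phi_{t}+\varepsilon a_{t-1}$. Multiplying~\eqref{pairing} by $\sigma_{t}$, we obtain
\begin{equation}\label{scalar}
\Phi_{t}^{2}\leq\delta\Phi_{t}\Phi_{t-1}+\varepsilon\big(2(a_{t}+\varepsilon a_{t-1})+\delta(a_{t-1}+\varepsilon a_{t-2})\big)(a_{t-1}+a_{t}).
\end{equation}
Let $K=2\sqrt{\sigma_{0}}\,\epsilon_{0}$. We claim that
\begin{equation}\label{induction}
\Phi_{t}\leq Kq^{t-2}\quad(t\geq2),\qquad a_{t}\leq\tfrac98Kq^{t-2}\quad(t\geq1).
\end{equation}
This holds for $t\leq2$, because $\phi_{2}^{2}\leq\epsilon_{0}^{2}+(|v_{2}|+\varepsilon|v_{1}|)^{2}\leq4\epsilon_{0}^{2}$. Since $\varepsilon\leq q/9$, the bound on $a_{t}$ follows from those on $\Phi_{t}$ and $a_{t-1}$.

Suppose that the first failure is $\Phi_{t}=K'q^{t-2}$, with $K'>K$ and $t\geq3$. Then~\eqref{induction} holds up to $t$ with $K'$ in place of $K$. Dividing~\eqref{scalar} by $(K'q^{t-3})^{2}$, we get
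\begin{displaymath}
q^{2}\leq\delta q+\varepsilon\Big(\frac98\Big)^{2}\cdot\frac{10}{9}(2q+\delta)(1+q)\leq\delta q+\frac{135}{16}\varepsilon q<q^{2}.
\end{displaymath}
This contradiction proves~\eqref{induction}.

Finally, $|\PC e_{t}|=\|d_{t}\|_{(\sigma_{*})}^{*}\leq\varepsilon a_{t}/\sqrt{\sigma_{*}}$. By~\eqref{recover} and Lemma~\ref{lem:pairing},
\begin{displaymath}
|e_{t}|\leq\frac{\Phi_{t}+\varepsilon a_{t}}{(1-\delta)\sqrt{\sigma_{*}}}.
\end{displaymath}
The result follows from~\eqref{induction} and $\sigma_{0}/\sigma_{*}\leq\kappa$.
\end{proof}

\begin{remark}
The theorem holds for each realization of a randomized solver. If $\delta$ is unknown, one may use tolerances $\varepsilon_{t}\to0$. Applying the theorem from arbitrarily late cycles onward then gives $\varrho\leq\delta$.
\end{remark}

\begin{remark}
Assume that $\sigma_{0}\geq\lambda_{\min}(\Ac)$. The standard CG estimate shows that~\eqref{new-test} is passed within $O(\sqrt{\kappa}\log(\kappa/\varepsilon))$ steps. The term $\log\kappa$ can be avoided if $\|\Ac\|_{2}$ is known up to a constant. Chebyshev approximation provides a polynomial $\pi$ of degree $O(\sqrt{\|\Ac\|_{2}/\sigma_{t}})$ with $1\leq(\lambda+\sigma_{t})\pi(\lambda)\leq2$ on $[0,\|\Ac\|_{2}]$. Then
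\begin{displaymath}
\big(\|d\|_{(\sigma_{t})}^{*}\big)^{2}\leq2\,d^{T}\pi(\Ac)d\leq4\|d\|_{\Ac^{-1}}^{2}.
\end{displaymath}
The middle quantity is computable and certifies~\eqref{weak-test} once the relative energy error is at most $\varepsilon/3$. If each failed check is followed by as many CG steps as the check has cost, a cycle uses $O(\sqrt{\kappa}\log(1/\varepsilon))$ products with $\Ac$.
\end{remark}

\section{Examples}\label{sec:ex}

We give two families of examples. The first provides lower bounds for the residual test. The second concerns the delay in Theorem~\ref{thm:memory}.

\subsection{Slow convergence under the residual test}

The construction is modeled on the zigzag of steepest descent~\cite{Akaike1959}. In each cycle, relaxation turns part of the coarse correction into a large high-frequency residual. The next solve passes~\eqref{res-test} mainly by removing this residual, and it hardly changes the lowest mode.

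\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\delta,\eta\in(0,\frac12]$ and $\delta\eta\sqrt{\kappa}\geq C$. Let CG or GMRES be stopped at the first iterate satisfying~\eqref{res-test}. Then there is a hierarchical two-level method with
\begin{displaymath}
n=5,\qquad n_{\rm c}=4,\qquad\Ms=S^{T}AS,\qquad\|\ETL\|_{A}\leq\delta,\qquad\operatorname{cond}(\Ac)=\kappa,
\end{displaymath}
and an initial guess for which every cycle multiplies the nonzero energy error by the same number $\rho<1$, where
\begin{displaymath}
\rho\geq1-\frac{C}{\delta^{2}\eta^{2}\kappa}\quad\text{for CG},\qquad\rho\geq1-\frac{C}{\delta\eta\sqrt{\kappa}}\quad\text{for GMRES}.
\end{displaymath}
\end{theorem}

\begin{proof}
Let $\Ac=\diag(\lambda_{1},\ldots,\lambda_{4})=\diag(1/\kappa,\sigma,\frac12,1)$, where
\begin{displaymath}
\sigma=c_{0}\delta^{2}\eta^{2}\quad\text{for CG},\qquad\sigma=c_{0}\delta\eta/\sqrt{\kappa}\quad\text{for GMRES}.
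\end{displaymath}
We first choose the absolute constant $c_{0}$ small and then $C$ large. This makes both $\sigma$ and $1/(\kappa\sigma)$ as small as we wish. The symbol $o(1)$ refers to this limit and is uniform in all other parameters.

\textit{The polynomial.} For a parameter $h\geq2$, let $p$ be the cubic polynomial with
\begin{displaymath}
p(0)=1,\qquad p(\sigma)=-b,\qquad p(\tfrac12)=2\sigma,\qquad p(1)=-\sigma/h.
\end{displaymath}
For $b\in[\frac12,2]$, Lagrange's formula gives
\begin{displaymath}
\rho:=p(\lambda_{1})=1-\frac{1+b+o(1)}{\kappa\sigma}.
\end{displaymath}
The affine equation $b-\rho=\delta/8$ determines $b=1+\delta/8+o(1)$ as a continuous function of $h$. Hence $1-3/(\kappa\sigma)\leq\rho<1$, which is the asserted bound.

Define the weights
\begin{displaymath}
\nu_{i}=\frac{\sigma}{2\,|p(\lambda_{i})|\prod_{j\neq i}|\lambda_{i}-\lambda_{j}|}.
\end{displaymath}
Up to factors $1+o(1)$, they equal $1$, $1/b$, $2$, and $h$. The signs of $p(\lambda_{i})$ alternate. Thus $\sum_{i}\nu_{i}p(\lambda_{i})\pi(\lambda_{i})$ is a multiple of the third divided difference of $\pi$, and it vanishes if $\deg\pi\leq2$. Consequently, $p$ is the residual polynomial at step three for the right-hand side $r$ with components
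\begin{displaymath}
r_{i}=\sqrt{\nu_{i}}\quad\text{for CG},\qquad r_{i}=\sqrt{\nu_{i}/\lambda_{i}}\quad\text{for GMRES}.
\end{displaymath}

\textit{The stopping index.} Let $R_{j}$ be the residual norm at step $j$. We choose $h$ so that the solver stops at step three.

For GMRES, $R_{3}^{2}=(1+o(1))\kappa$ and $R_{0}^{2}=(1+o(1))(\kappa+h)$. By continuity, some $h\in[2,2\kappa/\eta^{2}]$ gives $R_{3}=\eta R_{0}$. Nonzero GMRES residuals decrease strictly for an SPD matrix, so no earlier step passes the test.

For CG, take $h=2.2/\eta^{2}-4$. Then
\begin{displaymath}
2.18-o(1)\leq\eta^{2}R_{0}^{2}\leq2.2+o(1),\qquad R_{3}^{2}=1+b+o(1)\leq2.07+o(1).
\end{displaymath}
Every linear polynomial $\pi$ satisfies $\pi^{2}\leq5\big(\pi(\frac12)^{2}+\pi(1)^{2}\big)$ on $[0,\frac12]$. Hence the Ritz values at steps one and two are bounded below by an absolute constant. The corresponding residual polynomials $p^{(1)}$ and $p^{(2)}$ therefore equal $1+o(1)$ at $\lambda_{1}$ and $\lambda_{2}$. The same inequality, applied to $p^{(1)}$ at $0$, gives
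\begin{displaymath}
R_{1}^{2}\geq1+\frac1b+\frac25-o(1)\geq2.34-o(1).
\end{displaymath}
Orthogonality of $p^{(2)}$ to $1-\lambda$ gives $p^{(2)}(\frac12)=-(1+1/b)+o(1)$, and so $R_{2}^{2}\geq7$. Thus CG also stops at step three.

\textit{The fine-level matrix.} Put $J=\diag(1,-1,-1,-1)$ and
\begin{displaymath}
x=\Ac^{-1/2}r,\qquad y=x-p(\Ac)x,\qquad z=\rho Jx-p(\Ac)x.
\end{displaymath}
Then $z_{1}=0$, $z_{2}=\delta x_{2}/8$, and $y_{2}=(1+b)x_{2}$, while $|y_{i}|,|z_{i}|\leq2|x_{i}|$ for $i=3,4$. Therefore
\begin{displaymath}
\delta\,y^{T}z-z^{T}z\geq\frac{\delta^{2}}{8}x_{2}^{2}-6\big(x_{3}^{2}+x_{4}^{2}\big).
\end{displaymath}
For CG, $x_{2}^{2}\geq1/(2\sigma)$ and $x_{3}^{2}+x_{4}^{2}\leq3/\eta^{2}$. For GMRES, $x_{2}^{2}\geq1/(2\sigma^{2})$ and $x_{3}^{2}+x_{4}^{2}\leq3\kappa/\eta^{2}$. In both cases, the right-hand side is positive if $c_{0}<1/288$. The vector $a=z/\sqrt{y^{T}z}$ thus satisfies
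\begin{displaymath}
a^{T}a\leq\delta,\qquad aa^{T}y=z,\qquad Ja=-a.
\end{displaymath}
Define
\begin{displaymath}
A=\begin{pmatrix}1&a^{T}\Ac^{1/2}\\ \Ac^{1/2}a&\Ac\end{pmatrix},\qquad S=\begin{pmatrix}1\\0\end{pmatrix},\qquad P=\begin{pmatrix}0\\I_{4}\end{pmatrix},\qquad\Ms=1.
\end{displaymath}
The matrix $A$ is SPD. Since relaxation is exact on $\Range(S)$, $\|\ETL\|_{A}$ is the squared cosine of the angle between $\Range(S)$ and $\Range(P)$, namely $a^{T}a$.

\textit{The orbit.} There is a unique error that is orthogonal to $\Range(S)$ and has coarse residual $\Ac^{1/2}x$. Its squared energy norm is $x^{T}(I-aa^{T})^{-1}x$. Starting from this error, one cycle replaces $x$ by
\begin{displaymath}
x-(I-aa^{T})y=p(\Ac)x+z=\rho Jx.
\end{displaymath}
The matrix $J$ commutes with $\Ac$ and $aa^{T}$. Neither the residual polynomials nor the stopping index change when $r$ is replaced by $\rho Jr$. After $t$ cycles, the state is therefore $(\rho J)^{t}x$, and the energy error has been multiplied by $\rho^{t}$.
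\end{proof}

Combining Theorems~\ref{thm:basic} and~\ref{thm:lower} gives the next result. When $\delta\eta\sqrt{\kappa}$ is bounded, its two right-hand inequalities are trivial.

\begin{corollary}\label{cor:sharp}
Let $\delta,\eta\in(0,\frac12]$, and stop the coarse solver at the first iterate satisfying~\eqref{res-test}. Let $\varrho_{\rm CG}$ and $\varrho_{\rm GMRES}$ be the suprema of $\varrho$ over all initial guesses and all hierarchical methods with $\|\ETL\|_{A}\leq\delta$ and $\operatorname{cond}(\Ac)\leq\kappa$. Then, with absolute constants $c,C>0$,
\begin{gather*}
\frac{c}{1+\delta^{2}\eta^{2}\kappa}\leq1-\varrho_{\rm CG}\leq\frac{C}{1+\delta^{2}\eta^{2}\kappa},\\
\frac{c}{1+\delta^{2}\eta^{2}\kappa}\leq1-\varrho_{\rm GMRES}\leq\frac{C}{1+\delta\eta\sqrt{\kappa}}.
\end{gather*}
The same holds for the larger class of methods with $(1+2\omega)\eta\leq\frac12$.
\end{corollary}

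\begin{remark}
The slow convergence is not an effect of diagonal scaling. Multiplying $P$ on the right by a normalized $4\times4$ Hadamard matrix leaves the iteration unchanged and makes the diagonal of $\Ac$ constant.
\end{remark}

\subsection{A logarithmic delay}

The factor $\sqrt{\kappa}$ in Theorem~\ref{thm:memory} costs $O(\log\kappa)$ cycles once. The usual tridiagonal argument for Krylov lower bounds shows that a delay of this order is unavoidable for a natural class of solvers.

Consider a deterministic coarse solver, with any amount of memory, that accesses $\Ac$ only through products. Suppose that it forms only linear combinations of its right-hand sides and of earlier products. Suppose also that it uses at most $\ell$ products per cycle, including the one that forms $d_{t}$, whenever $\operatorname{cond}(\Ac)\leq9$. CG with~\eqref{new-test} is of this kind, with $\ell=O(\log(1/\varepsilon))$, if $\sigma_{0}$ is the Rayleigh quotient of $r_{1}$.

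Let $L\in\mathbb{R}^{k\times k}$ be lower bidiagonal, with diagonal entries $2$ and subdiagonal entries $-1$. Put $\widetilde{L}=L\diag(1,\ldots,1,2^{-k})$. The tridiagonal matrices $LL^{T}$ and $\widetilde{L}\widetilde{L}^{T}$ differ only in their last diagonal entry, and
\begin{displaymath}
\operatorname{cond}(LL^{T})\leq9,\qquad\operatorname{cond}(\widetilde{L}\widetilde{L}^{T})\leq9\cdot4^{k}=:\kappa.
\end{displaymath}
Take $A=\diag(1,\Ac)$ with exact relaxation on the first unknown, so that $\ETL=0$. Start from an error in $\cC$ with $r_{1}=(1,0,\ldots,0)^{T}$.

During the first $k-2$ products, all coarse vectors have last component zero. The solver therefore behaves identically on the two matrices and completes at least $\lfloor(k-2)/\ell\rfloor$ cycles. For $\Ac=\widetilde{L}\widetilde{L}^{T}$, the squared energy error after a total coarse correction $y$ is $\|\widetilde{L}^{-1}r_{1}-\widetilde{L}^{T}y\|_{2}^{2}$, and
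\begin{displaymath}
\widetilde{L}^{-1}r_{1}=\big(2^{-1},\ldots,2^{-(k-1)},1\big)^{T}.
\end{displaymath}
This squared error starts below $4/3$ and stays at least $1$ while $y_{k}=0$. Halving the error thus takes at least a constant multiple of $(\log\kappa)/\ell$ cycles.

\section{Conclusions}\label{sec:con}

In the worst case, a fixed relative residual tolerance on the coarse level does not preserve uniform two-level convergence. The size of the loss depends on the inner solver. For hierarchical splittings, it is linear in $\kappa$ with CG, while with GMRES it is a smaller power of $\kappa$ whose exponent approaches $\frac12$ as $\delta\to0$. A test based on a running Rayleigh quotient restores a rate independent of $\kappa$ for every coarse solver, without the accuracy estimates assumed in~\cite{Xu2021}.

We have not determined the exact GMRES exponent for a fixed $\delta$. The lower bounds use specially constructed matrices and initial guesses, and they do not predict the behavior on a particular discretization. Outer Krylov acceleration and nonsymmetric problems are not covered.

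\end{document}
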